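# The grand potential of the coherent Ising machine landscape without replicas, cavities or supersymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent Ising machine (CIM) searches for low-energy spin configurations by descending a soft-spin energy landscape. For Sherrington–Kirkpatrick couplings, Yamamura, Mabuchi and Ganguli described the critical points of this landscape by an annealed grand potential, which they computed nonrigorously by the replica and cavity methods. We give a short proof of their formula, with all five order parameters, at every laser gain and every chemical potential for the index. Their self-consistent equations turn out to express the vanishing of one relative entropy. The proof also gives the spin distribution, Hessian eigenspectrum, energy and index of the dominant critical points, as well as the formula for minima. Finally, it identifies which solution of the equations must be used. As a result, the annealed complexity is positive as soon as the origin becomes unstable, earlier than the supersymmetric solution predicts.

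## I. INTRODUCTION

### A. Counting critical points in coherent Ising machines

A CIM replaces each binary spin of an Ising problem by a real amplitude in a quartic potential, and then deepens the wells by raising a laser gain. Its performance depends on the minima and saddles that appear along the way. Yamamura, Mabuchi and Ganguli [1] studied these for Gaussian couplings. Their central result is a formula for the exponential growth rate of the expected number of critical points, each weighted by its index. They state no formal theorem, and we take this formula as their main theorem.

Ref. [1] derives the formula twice. The replica derivation assumes that averages of determinants factorize. The cavity derivation assumes that certain order parameters concentrate and that certain correlations vanish. We obtain it in three steps: ① write the Kac–Rice density as a function of the empirical distribution of spins; ② integrate, which adds an entropy; ③ apply Gibbs's inequality to the maximizing distribution.

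We prove the five-parameter formula of [1, Sec. S-II.F]. The main text of [1] sets one parameter, $t_I$, to zero as an approximation, and we show that this restriction excludes every admissible solution for the CIM. All our statements are annealed.

Section II introduces the model and its Hessian eigenspectra. Section III states the formula and derives it from a variational principle. Section IV treats the onset of complexity, minima, and the response to the gain. Section V discusses what remains open. The Supplemental Material contains the remaining proofs and states the classical results we use.

### B. Statistical physics and probability context

Counting metastable states in spin glasses goes back to Bray and Moore [2], and random matrix theory made such counts exact for rotationally invariant landscapes [3]. An on-site potential destroys this invariance. In physics, Gershenzon et al. [4] treated weak on-site potentials perturbatively, and Kent-Dobias [5] developed a compact supersymmetric formalism that retains the modulus of the determinant.

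On the rigorous side, Fan, Mei and Montanari [6] bounded a noninvariant determinant for the TAP landscape. Maillard, Ben Arous and Biroli [7] combined the Kac–Rice formula with Sanov's theorem, and we follow that plan. Ben Arous, Bourgade and McKenna [8] evaluate determinants by regularizing the logarithm, using concentration and controlling small eigenvalues. We borrow that strategy but none of their theorems.

The closest rigorous work is by Chen, Lu and Sen [9]. They express the annealed complexity of a $p$-spin model with an on-site potential as a supremum over probability measures. They allow every $p$ and an energy threshold. However, their hypotheses include the CIM only at zero gain, and they do not track the index. Their proof uses truncations of the Hessian, stability of the matrix Dyson equation, the sharp Wegner estimate of [10], and a joint large deviation principle in a Wasserstein topology.

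We need none of these four tools. Pastur's limit theorem, without any rate, suffices for the bulk of the spectrum. One integration by parts controls the small eigenvalues, in a finite-dimensional analogue of the Hölder bounds known in free probability [11]. The regularity of the limiting resolvent is due to Biane [12], and we reprove what we need. Like [1], we follow [13] in reading the index from the imaginary part of a logarithm.

## II. THE CIM LANDSCAPE AND ITS HESSIAN EIGENSPECTRA

### A. A network of soft spins

The energy of $\mathbf x\in\mathbb R^N$ is
$$
E(\mathbf x)=\sum_iV(x_i)+\tfrac12\mathbf x^TJ\mathbf x .
$$
The symmetric matrix $J$ has independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. The CIM at gain $a$ has $V(x)=x^4/4-ax^2/2$.

More generally, put $v(x)=xV''(x)-V'(x)$. We allow any $V\in C^3(\mathbb R)$ for which the level sets of $xv(x)$ have measure zero and, for some $p>1$, $c>0$ and all large $|x|$,
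$$
|x|^p/c\le |V'(x)|\le c|x|^p,\qquad |V''(x)|\le c|x|^p. \tag{1}
$$
Every polynomial of degree at least three qualifies.

The Hessian is $D+J$ with $D=\operatorname{diag}V''(x_i)$, and the index $\mathcal I(\mathbf x)$ is its number of negative eigenvalues. In the normalization of [1, Sec. S-IV], the grand potential is
$$
\Omega(\mu)=\lim_{N\to\infty}\frac1N\log\mathbb E Z(\mu),\qquad Z(\mu)=\sum_{\mathbf x:\,\nabla E(\mathbf x)=0}e^{\mu\mathcal I(\mathbf x)}. \tag{2}
$$
In particular, $\Omega(0)$ is the annealed complexity of all critical points.

### B. The resolvent determines both the determinant and the index

Write $\langle\cdot\rangle_\nu$ for the average over a distribution of spins $\nu$, and let $\nu_{\mathbf x}=N^{-1}\sum_i\delta_{x_i}$. Probability measures carry the weak topology. If $\nu_{\mathbf x}\to\nu$, Pastur's theorem gives a limiting eigenvalue distribution $\rho_\nu$ for $D+J$. Its resolvent $t=\int(\lambda-z)^{-1}d\rho_\nu$ solves
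$$
t=\Big\langle\frac1{V''-z-t}\Big\rangle_\nu,\qquad \operatorname{Im}t\ge0,\qquad \Big\langle\frac1{|V''-z-t|^2}\Big\rangle_\nu\le1. \tag{3}
$$
When $z+t$ is not real, the last condition follows by taking imaginary parts. Otherwise it selects the correct root. Throughout, complex logarithms have argument in $[-\pi,0]$.

**Lemma 1.** *For every $\nu$ and $\operatorname{Im}z\ge0$, (3) has exactly one solution $t_\nu(z)$. It is jointly continuous in $(\nu,z)$ and has modulus at most $1$. The measure $\rho_\nu$ has density $\operatorname{Im}t_\nu(\lambda)/\pi$. If $\langle (V'')^2\rangle_\nu<\infty$, then*
$$
\int\log(\lambda-z)\,d\rho_\nu=\tfrac12t^2+\langle\log(V''-z-t)\rangle_\nu,\qquad t=t_\nu(z). \tag{4}
$$

The proof is in Section S-II. Now set $\kappa=1+i\mu/\pi$ and
$$
f(\lambda)=\log|\lambda|+\mu\mathbf 1_{\lambda<0}=\operatorname{Re}(\kappa\log\lambda),\qquad \Phi(\nu)=\int f\,d\rho_\nu .
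$$
Then $e^{\operatorname{Tr}f(H)}=|\det H|\,e^{\mu\,\mathrm{index}(H)}$. Thus (4) at $z=0$ accounts for the determinant and the index together.

## III. THE GRAND POTENTIAL OF CRITICAL POINTS

### A. The formula and its self-consistent equations

The order parameters are $\theta=(q,A,C,t)$, where $q>0$, $A,C\in\mathbb R$, and $t=t_R+it_I$ with $t_I\ge0$. Define
$$
h(x)=V'(x)-t_Rx,\qquad \bar{\mathcal I}(x)=-\frac{t_Rt_I+\arg(V''(x)-t)}{\pi},
$$
$$
W_\theta(x)=\frac{|V''(x)-t|\,e^{\mu\bar{\mathcal I}(x)}}{\sqrt{2\pi q}}\exp\Big(-\frac{(h(x)-Ax)^2}{2q}+\frac C2x^2\Big), \tag{5}
$$
$$
\mathcal F(\theta)=-\tfrac12(Cq+A^2)-At_R-\tfrac12t_I^2+\log\int W_\theta\,dx. \tag{6}
$$
The integral converges by (1). Let $P_\theta$ be the probability density proportional to $W_\theta$. We call $\theta$ a *solution* if, with averages under $P_\theta$,
$$
q=\langle x^2\rangle,\qquad A=\frac{\langle xh\rangle}{2q}-\frac{t_R}2,\qquad C=\frac{\langle(h-Ax)^2\rangle}{q^2}-\frac1q, \tag{7}
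$$
and $t$ satisfies (3) at $z=0$. These are the expressions of [1], up to the sign convention for $t_I$, with the choice of root made explicit.

The origin must be counted separately. If $V'(0)=0$, let $\Omega_0=\mu r_0$, where $r_0$ is the mass on $(-\infty,0)$ of the semicircle law of radius $2$ centered at $V''(0)$. Otherwise let $\Omega_0=-\infty$.

**Theorem.** *For every $\mu\in\mathbb R$ the limit (2) exists, and*
$$
\Omega(\mu)=\max\Big\{\Omega_0,\ \sup_{\theta\text{ a solution}}\mathcal F(\theta)\Big\}. \tag{8}
$$
*Suppose $\Omega(\mu)>\Omega_0$. Then the supremum is attained. Moreover, for each $\epsilon>0$, all but an exponentially small fraction of $\mathbb EZ$ comes from critical points whose spin distribution, Hessian eigenvalue distribution, energy per spin and index per spin are within $\epsilon$ of*
$$
P_\theta,\qquad \rho_{P_\theta},\qquad \langle V-xV'/2\rangle_{P_\theta},\qquad \langle\bar{\mathcal I}\rangle_{P_\theta}
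$$
*for some maximizing solution $\theta$. Distributions are compared in Lévy distance.*

### B. A variational principle for the distribution of spins

Let $\mathcal M$ be the set of $\nu$ with $q=\langle x^2\rangle_\nu>0$ and $\langle (V')^2\rangle_\nu<\infty$. Define
$$
\begin{aligned}
G(\nu)&=-\tfrac12\log(2\pi q)-\frac{\langle (V')^2\rangle_\nu}{2q}+\frac{\langle xV'\rangle_\nu^2}{4q^2}\\
&=\max_{b\in\mathbb R}\Big[-\tfrac12\log(2\pi q)-\frac{b^2}2-\frac{\langle(V'-bx)^2\rangle_\nu}{2q}\Big].
\end{aligned} \tag{9}
$$
The maximum is at $b=\langle xV'\rangle_\nu/2q$. Let $\mathcal H(\nu)$ be the differential entropy, equal to $-\infty$ if $\nu$ has no density. Put
$$
S=\mathcal H+G+\Phi .
$$
The three terms measure the volume of configurations, the density of the gradient at zero, and the weighted determinant. Let $\Omega^-$ and $\Omega^+$ be the lower and upper limits in (2). Sections S-III and S-IV prove the following.

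**Proposition 2.** *(a) $\Omega^-\ge\Omega_0$, and $\Omega^-\ge S(\nu)$ for every $\nu\in\mathcal M$. (b) If $\Omega^+>\Omega_0$, then some $\nu\in\mathcal M$ has $S(\nu)\ge\Omega^+$.*

Hence $\Omega=\max\{\Omega_0,\sup S\}$, and $S$ has a maximizer whenever $\Omega>\Omega_0$.

### C. Self-consistency is the vanishing of a relative entropy

Each $\nu\in\mathcal M$ determines order parameters $\theta(\nu)$: take $t=t_\nu(0)$, and define $q,A,C$ by (7) with averages under $\nu$. Then $b=A+t_R$ and $h-Ax=V'-bx$. Averaging the logarithm of (5), and using (4) and (9), gives
$$
G(\nu)+\Phi(\nu)=\langle\log W_{\theta(\nu)}\rangle_\nu-\tfrac12Cq-\tfrac12b^2+\tfrac12\operatorname{Re}t^2 .
$$
Since $\operatorname{Re}t^2-b^2=-A^2-2At_R-t_I^2$, this says that
$$
S(\nu)=\mathcal F(\theta(\nu))-\mathrm{KL}(\nu\,\|\,P_{\theta(\nu)}), \tag{10}
$$
where KL is relative entropy. If $\theta$ is a solution, then $\theta(P_\theta)=\theta$ by Lemma 1, so $S(P_\theta)=\mathcal F(\theta)$. To prove (8), it remains to show that every maximizer of $S$ comes from a solution.

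**Lemma 3.** *If $\nu$ maximizes $S$ on $\mathcal M$, then $\nu=P_{\theta(\nu)}$.*

*Proof.* Write $\theta=\theta(\nu)$. Let $\nu'$ be $P_\theta$ conditioned on $|V''-t|\ge\gamma$, where $\gamma>0$, and put $\nu_s=(1-s)\nu+s\nu'$. By (9), the derivative of $G(\nu_s)$ at $s=0$ is
$$
\int\Big[-\frac{(V'-bx)^2}{2q}+\frac C2x^2\Big]\,d(\nu'-\nu).
$$

For $\Phi$, first take $z=i\eta$ with $\eta>0$. The last inequality in (3) is then strict, so $t_{\nu_s}(i\eta)$ is differentiable in $s$ by the implicit function theorem. The right side of (4) is stationary in $t$. Therefore
$$
\partial_s\int\log(\lambda-i\eta)\,d\rho_{\nu_s}=\int\log(V''-w)\,d(\nu'-\nu),\qquad w=i\eta+t_{\nu_s}(i\eta).
$$
As $(s,\eta)\to0$, we have $w\to t$, and the right side tends to $\int\log(V''-t)\,d(\nu'-\nu)$. Indeed, $\nu'$ stays away from the singularity. For $\nu$, (3) gives $\langle|V''-w|^{-2}\rangle_\nu\le2$ when $s\le1/2$, which supplies uniform integrability.

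Integrate in $s$ and let $\eta\to0$. This shows that the right derivative of $\Phi(\nu_s)$ at $0$ is $\int\operatorname{Re}[\kappa\log(V''-t)]\,d(\nu'-\nu)$. The derivatives of $G$ and $\Phi$ thus add up to $\int\log W_\theta\,d(\nu'-\nu)$. By concavity of entropy,
$$
0\ge S(\nu_s)-S(\nu)\ge s\big[\mathrm{KL}(\nu\|P_\theta)-\mathrm{KL}(\nu'\|P_\theta)\big]+o(s).
$$
Finally, $\mathrm{KL}(\nu'\|P_\theta)=-\log P_\theta(|V''-t|\ge\gamma)$ tends to $0$ with $\gamma$. Hence $\mathrm{KL}(\nu\|P_\theta)=0$. ∎

This proves (8). The statement about the dominant critical points is proved in Section S-IV.C.

## IV. CONSEQUENCES FOR CRITICAL POINTS AND MINIMA OF THE CIM

In this section $V=x^4/4-ax^2/2$. Both corollaries are proved in Section S-V.

### A. Annealed complexity appears when the origin becomes unstable

**Corollary 4.** *Every solution has $t_I>0$. For every $\mu\in\mathbb R$, we have $\Omega(\mu)=0$ if $a\le-2$ and $\Omega(\mu)>0$ if $a>-2$.*

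Ref. [1] reports zero complexity up to $a\approx-0.93$, using the supersymmetric solution $A=C=t_I=0$. For $q>0$, that solution violates the last inequality in (3), so its $t$ is not the resolvent of its own Hessian. The annealed complexity therefore has its onset at $a=-2$. This agrees with the perturbative picture of [4]. The corollary gives no lower bound on the size of the complexity, which may be too small to see in simulations.

### B. Minima arise from an infinitely negative chemical potential

Following [1], minima are critical points of vanishing intensive index. If $\mathcal N_\epsilon$ counts critical points of index at most $\epsilon N$, then for $\mu<0$,
$$
e^{\mu\epsilon N}\mathcal N_\epsilon\le Z(\mu)\le\mathcal N_\epsilon+e^{\mu\epsilon N}Z(0).
$$
Taking $N\to\infty$ and then $\epsilon\to0$, the annealed complexity of minima is therefore $\Omega(-\infty)=\lim_{\mu\to-\infty}\Omega(\mu)$.

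**Corollary 5.** *Let $a>-2$. In (5) and (6), take $t$ real and replace $|V''-t|e^{\mu\bar{\mathcal I}}$ by*
$$
\mathbf 1_{V''>t}\,(V''-t)\exp\Big(\zeta t-\frac\zeta{V''-t}\Big),\qquad\zeta\ge0. \tag{11}
$$
*Then $\Omega(-\infty)$ is the maximum of the resulting $\mathcal F$ over all $(q,A,C,t,\zeta)$ that satisfy (7) and (3) at $z=0$.*

This is the formula for minima in [1, Sec. S-II.F], where $\zeta$ is written $t_I^1/\pi$.

### C. The order parameter $A$ measures the response to the gain

Fix $a>-2$ and a maximizing solution $\theta$. Now vary the gain while holding the measure $P_\theta$ fixed. From (9), $\partial_aG=b$. Raising the gain translates $\rho_{P_\theta}$ to the left, so $\partial_a\Phi=-\operatorname{Re}(\kappa t)$. The difference $\Omega-S(P_\theta)$ is nonnegative and vanishes at the original gain. Hence, wherever $\Omega$ is differentiable in $a$,
$$
\partial_a\Omega=A+\mu t_I/\pi .
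$$
At $\mu=0$ this is the interpretation of $A$ that [1] obtained by the cavity method.

## V. DISCUSSION

In summary, the order parameters of [1] are the coefficients of the first variation of $G+\Phi$. The parameters $A$ and $C$ come from the Gaussian density of the gradient, and $t$ comes from the determinant. Identity (10) then gives both the value of the grand potential and the self-consistent equations.

We have not shown that the quenched grand potential equals the annealed one. In particular, the quenched complexity for $-2<a<-0.93$ is not determined here. The other topics of [1] also lie outside this proof: the interpretation of $C$ through an added random field, replica symmetry breaking for global minima, and annealing schedules.

---

# Supplemental Material

## S-I. OVERVIEW AND CLASSICAL TOOLS

Section S-II proves Lemma 1. Sections S-III and S-IV prove Proposition 2 and finish the proof of the Theorem. Section S-V proves the corollaries. The letter $c$ denotes positive constants that depend on $V$ and $\mu$ and may change from line to line. We use four classical results.

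**Kac–Rice formula** [14, Theorems 6.2 and 6.4, Proposition 6.5]. Let $X$ be a $C^2$ Gaussian field from an open subset of $\mathbb R^N$ to $\mathbb R^N$, with nondegenerate law at each point. Almost surely its zeros are nondegenerate. For a measurable weight $w\ge0$,
$$
\mathbb E\sum_{X(\mathbf x)=0}w(\mathbf x,X'(\mathbf x))=\int p_{X(\mathbf x)}(0)\,\mathbb E\big[\,w\,|\det X'(\mathbf x)|\ \big|\ X(\mathbf x)=0\big]\,d\mathbf x .
$$

**Pastur's theorem** [15]. For $\operatorname{Im}z>0$, the equation in (3) has a unique solution with $\operatorname{Im}t>0$. It is the resolvent of a probability measure $\rho_\nu$. If $\nu_{\mathbf x}\to\nu$, the mean eigenvalue distribution of $D+J$ tends to $\rho_\nu$. By interlacing, this limit is unchanged by perturbations of bounded rank and by compression to a hyperplane.

**Gaussian concentration** [16, Sec. 2.3]. Let $M$ be deterministic and symmetric, $\Pi$ an orthogonal projection, and $g$ an $L$-Lipschitz function. Then $Y=\operatorname{Tr}g(M+\Pi J\Pi)$ satisfies
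$$
\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2L^2}\qquad(s\in\mathbb R). \tag{S1}
$$

**Sanov's upper bound** [17, Theorem 6.2.10]. For independent samples from a law $\pi_0$ and a closed set $F$ of measures,
$$
\limsup N^{-1}\log\mathbb P(\nu_{\mathbf x}\in F)\le-\inf_F\mathrm{KL}(\cdot\,\|\pi_0).
$$
The function $\mathrm{KL}(\cdot\,\|\pi_0)$ is lower semicontinuous.

## S-II. THE RESOLVENT UP TO THE REAL AXIS

*Proof of Lemma 1.* Every solution of (3) has $|t|\le1$ by Cauchy–Schwarz. Let $(z,t)$ and $(z',t')$ be two solutions. Put $u=(V''-z-t)^{-1}$, and define $u'$ likewise. Subtracting the two equations gives
$$
(t-t')(1-\langle uu'\rangle)=(z-z')\langle uu'\rangle .
$$
Here $|\langle uu'\rangle|\le1$, and
$$
2\operatorname{Re}(1-\langle uu'\rangle)\ge\langle|u-\overline{u'}|^2\rangle\ge|t-\overline{t'}|^2\ge|t-t'|^2 .
$$
Hence $|t-t'|^3\le2|z-z'|$. This proves uniqueness and extends $t_\nu$ continuously to real $z$. The inequality in (3) survives the limit by Fatou's lemma. The equation survives because $u$ is bounded in $L^2(\nu)$. Stieltjes inversion then gives the density.

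For fixed nonreal $z$ and $\nu_n\to\nu$, every limit point of $t_{\nu_n}(z)$ solves (3) for $\nu$. Together with the uniform Hölder bound, this proves joint continuity.

If $\langle(V'')^2\rangle_\nu<\infty$, then $\rho_\nu$ has a finite second moment, by Pastur's theorem for independent samples from $\nu$ and Fatou's lemma. For $\operatorname{Im}z>0$, both sides of (4) have derivative $-t_\nu(z)$. Both equal $\log(-z)+o(1)$ as $z\to i\infty$, so they agree. To reach real $z$, use the bounded density on the left and the $L^2$ bound on $u$ on the right. ∎

## S-III. THE KAC–RICE DENSITY

### A. Conditioning on a vanishing gradient

Fix $\mathbf x\ne0$ and take averages under $\nu_{\mathbf x}$. Functions act on vectors coordinatewise. Put
$$
\mathbf e=\mathbf x/|\mathbf x|,\qquad \Pi=I-\mathbf e\mathbf e^T,\qquad \Lambda=\langle(V')^2\rangle/q .
$$
By (1) and Jensen's inequality, $q\Lambda\ge q^p/c-c$. Consequently
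$$
q+\langle(V')^2\rangle+\langle(V'')^2\rangle\le c(1+\Lambda)^c. \tag{S2}
$$
If $V'(0)\ne0$, then $x^2+V'(x)^2$ is bounded away from zero, and we also have
$$
q(1+\Lambda)\ge1/c. \tag{S3}
$$

The vector $J\mathbf x$ has covariance $q(I+\mathbf e\mathbf e^T)$. The density of $\nabla E(\mathbf x)$ at zero is therefore
$$
\varphi(\mathbf x)=2^{-1/2}e^{NG(\nu_{\mathbf x})}=\mathbb E_b\prod_i\frac{e^{-(V'(x_i)-bx_i)^2/2q}}{\sqrt{2\pi q}},\qquad b\sim\mathcal N(0,1/N). \tag{S4}
$$
The block $\Pi J\Pi$ is independent of $J\mathbf e$. Given $J\mathbf x=-V'(\mathbf x)$, the Hessian thus has the law of
$$
H_{\mathbf x}=D+R+\Pi J\Pi,
$$
where $R$ is the deterministic symmetric matrix with $\Pi R\Pi=0$ and $R\mathbf x=-V'(\mathbf x)$. The matrix $H_{\mathbf x}$ differs from $D+J$ by rank at most two, and $\operatorname{Tr}R^2\le2\Lambda$. Moreover,
$$
H_{\mathbf x}\mathbf e=v(\mathbf x)/|\mathbf x|,\qquad N^{-1}\mathbb E\operatorname{Tr}H_{\mathbf x}^2\le c(1+\Lambda)^c. \tag{S5}
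$$

By Kac–Rice, the nonzero critical points contribute $\int\varphi\Delta\,d\mathbf x$ to $\mathbb EZ$, where
$$
\Delta(\mathbf x)=\mathbb Ee^{\operatorname{Tr}f(H_{\mathbf x})}.
$$
If the origin is critical, it contributes $e^{N\Omega_0+o(N)}$. To see this, sandwich $\mu\mathbf 1_{\lambda<0}$ between Lipschitz functions and apply Jensen's inequality, (S1) and the semicircle law.

### B. Small eigenvalues are controlled by one integration by parts

Let $J'$ be the compression of $J$ to $\mathbf e^\perp$.

**Lemma 6.** *For every deterministic symmetric $M$ on $\mathbf e^\perp$, the number $n_\epsilon$ of eigenvalues of $M+J'$ in $[-\epsilon,\epsilon]$ satisfies $\mathbb En_\epsilon^2\le2\epsilon N^2$.*

*Proof.* Choose a smooth $g$ with $0\le g'\le1$, $|g|\le2\epsilon$, and $g(\lambda)=\lambda$ on $[-\epsilon,\epsilon]$. In an eigenbasis of $X$, the derivative of $X\mapsto g(X)$ multiplies entry $(i,j)$ by
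$$
g_{ij}=\frac{g(\lambda_i)-g(\lambda_j)}{\lambda_i-\lambda_j},
$$
read as $g'(\lambda_i)$ when the eigenvalues coincide [18, Theorem V.3.3]. The divergence of this map on symmetric matrices is therefore $\sum_{i\le j}g_{ij}$. Every $g_{ij}$ is nonnegative, and $g_{ij}=1$ when both eigenvalues lie in $[-\epsilon,\epsilon]$.

The matrix $J'$ has density proportional to $e^{-N\operatorname{Tr}(J')^2/4}$. Integrating by parts,
$$
\frac{\mathbb En_\epsilon^2}{N}\le\frac2N\mathbb E\sum_{i\le j}g_{ij}=\mathbb E\operatorname{Tr}[J'g(M+J')]\le2\epsilon\,\mathbb E\operatorname{Tr}|J'|\le2\epsilon N .
$$
The last step uses Cauchy–Schwarz and $\mathbb E\operatorname{Tr}(J')^2=N-1$. ∎

### C. The average of the weighted determinant

**Lemma 7.** *For all $\mathbf x\ne0$, we have $\Delta(\mathbf x)\le|\mathbf x|\,[c(1+\Lambda)]^{cN}$. Along any sequence with $N\to\infty$, $\nu_{\mathbf x}\to\nu$ and $\Lambda$ bounded:*

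*(a) $\Delta(\mathbf x)\le|\mathbf x|\,e^{N\Phi(\nu)+o(N)}$;*

*(b) if $|\mathbf x\cdot v(\mathbf x)|\ge1/N$, then $\Delta(\mathbf x)\ge e^{N\Phi(\nu)-o(N)}$.*

*Proof.* For $k\ge1$, let $f_k(\lambda)=\sup_y[f(y)-k|\lambda-y|]$. Each $f_k$ is $k$-Lipschitz, bounded below, and at most $|\mu|+\log(1+|\lambda|)$. These functions decrease to $f$. Since $f_k$ is bounded below and $f_k\ge f$,
$$
e^{f(\lambda)}\le c_k\min(1,|\lambda|)\,e^{f_k(\lambda)} .
$$
Use this for the eigenvalue of smallest modulus, which is at most $|H_{\mathbf x}\mathbf e|$ in absolute value. Use $f\le f_k$ for the others.

We have $\min(1,|H_{\mathbf x}\mathbf e|)\le c|\mathbf x|(1+\Lambda)$. If $V'(0)=0$, this follows from (S5) and $v(x)=O(x^2)$ near zero. Otherwise it follows from (S3). Now (S1) gives
$$
\Delta(\mathbf x)\le c_k|\mathbf x|(1+\Lambda)\exp\mathbb E\operatorname{Tr}f_k(H_{\mathbf x}).
$$
With $k=1$, Jensen's inequality and (S5) give the global bound. Along the sequence, Pastur's theorem and (S5) give $N^{-1}\mathbb E\operatorname{Tr}f_k(H_{\mathbf x})\to\int f_k\,d\rho_\nu$. Letting $k\to\infty$ proves (a).

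For (b), the entry $\alpha=\mathbf e^TH_{\mathbf x}\mathbf e=\mathbf x\cdot v(\mathbf x)/|\mathbf x|^2$ is deterministic, and $f(\alpha)\ge-O(\log N)$. Its Schur complement is $M+J'$, where $M$ is deterministic and differs from the compression of $D$ by rank at most one. Determinants multiply and indices add under Schur complementation. Thus Jensen's inequality gives
$$
\log\Delta(\mathbf x)\ge f(\alpha)+\mathbb E\operatorname{Tr}f(M+J').
$$
The mean eigenvalue distribution of $M+J'$ tends to $\rho_\nu$. By Lemma 6 it gives mass at most $c\sqrt\epsilon$ to $[-\epsilon,\epsilon]$, so the negative part of $f$ is uniformly integrable. Fatou's lemma for the positive part proves (b). ∎

## S-IV. INTEGRATING OVER SPIN CONFIGURATIONS

### A. The lower bound

*Proof of Proposition 2(a).* The origin gives $\Omega^-\ge\Omega_0$. For the other bound we may assume that $\nu$ has finite entropy, with density $P$. Draw the $x_i$ independently from $\nu$, so that
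$$
\int\varphi\Delta\,d\mathbf x=\mathbb E_{\mathbf x}\frac{\varphi(\mathbf x)\Delta(\mathbf x)}{\prod_iP(x_i)} .
$$
The law of $x_1v(x_1)$ has no atoms. Conditioning on the other coordinates therefore shows that $|\mathbf x\cdot v(\mathbf x)|\ge1/N$ with probability tending to one. By the law of large numbers, (S4) and Lemma 7(b), for each $\epsilon>0$ the ratio exceeds $e^{N(S(\nu)-\epsilon)}$ with probability tending to one. ∎

### B. The upper bound

*Proof of Proposition 2(b).* Call $\limsup N^{-1}\log\int_B\varphi\Delta\,d\mathbf x$ the *rate* of a region $B$. We split the integral into three regions.

**① Large gradients: $\Lambda>K$.** Cauchy–Schwarz in (9) gives $G\le-\frac12\log(2\pi q)-\Lambda/4$. With the global bound of Lemma 7 and (S2), this yields
$$
\varphi\Delta\le e^{N(c-\Lambda/5)}\,q^{(1-N)/2}(1+q)^{-1}.
$$
The radial volume element is at most $e^{cN}q^{N/2-1}dq$, and $q^{-1/2}(1+q)^{-1}$ is integrable. So this region has rate at most $c-K/5$.

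**② Near the origin: $\Lambda\le K$ and $q<\delta$.** If $V'(0)\ne0$, this region is empty for small $\delta$, by (S3). Otherwise put $d=V''(0)$ and $t=t_{\delta_0}(0)$, where $\delta_0$ is the point mass at zero. Then $t(d-t)=1$, and (4) gives
$$
\Phi(\delta_0)=\Omega_0+U,\qquad U=\tfrac12\operatorname{Re}t^2-\log|t|.
$$
Fix $\epsilon>0$. By Lemma 7(a), for small $\delta$ and large $N$ we have $\Delta\le|\mathbf x|e^{N(\Omega_0+U+\epsilon)}$ throughout the region. We show that integrating $|\mathbf x|\varphi$ cancels $U$.

Let $\psi(k)=(1-k^2)/2$ for $|k|\le1$, and $\psi(k)=-\log|k|$ otherwise. Then
$$
\psi(d-b)-b^2/2\le-U\qquad(b\in\mathbb R). \tag{S6}
$$
Indeed, $\psi$ is $C^1$ with $\psi''\le1$, so the left side is concave. If $|d|\le2$, it is stationary at $b=d/2=\operatorname{Re}t$, and $|t|=1$. If $|d|>2$, it is stationary at $b=t$. In both cases its value there is $-U$.

Cut the region into shells $se^{-1/N}<q\le s$, with $s=\delta e^{-j/N}$ and $j\ge0$. On a shell, replacing $q$ by $s$ in the product in (S4) costs a factor of at most $\sqrt e$. We may also insert the factor $e^{\gamma(N-|\mathbf x|^2/s)/2}\ge1$, where $\gamma=\epsilon+(1-(d-b)^2)_+$. The integral of $\varphi$ over the shell is then at most $\sqrt e\,\mathbb E_bI_s(b)^N$, with
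$$
I_s(b)=e^{\gamma/2}\int\exp\Big[-\frac12\Big(\frac{V'(\sqrt s\,y)}{\sqrt s}-by\Big)^2-\frac\gamma2y^2\Big]\frac{dy}{\sqrt{2\pi}}\le c_\epsilon .
$$
As $s\to0$,
$$
I_s(b)\to e^{\gamma/2}\big((d-b)^2+\gamma\big)^{-1/2}\le e^{\psi(d-b)+\epsilon/2}.
$$
The convergence is uniform in $b$, because $w\mapsto e^{-w^2/2}$ is bounded and Lipschitz and $\epsilon\le\gamma\le1+\epsilon$. For small $\delta$, (S6) therefore gives $I_s(b)\le e^{b^2/2-U+\epsilon}$ for all $b$ and $s\le\delta$. Using this on $N-1$ of the factors,
$$
\mathbb E_bI_s(b)^N\le c_\epsilon\sqrt N\,e^{(N-1)(\epsilon-U)} .
$$
The bounds $|\mathbf x|\le\sqrt{Ns}$ sum over the shells to $O(N^{3/2})$. So this region has rate at most $\Omega_0+2\epsilon$.

**③ The remaining region.** Here $\nu_{\mathbf x}$ lies in
$$
\mathcal K=\{\nu\in\mathcal M:\ q\ge\delta,\ \langle(V')^2\rangle_\nu\le Kq\}.
$$
As in (S2), $\langle(V')^2\rangle_\nu$ is bounded on $\mathcal K$, and it is lower semicontinuous. The functions $x^2$, $xV'$ and $V$ are $o((V')^2)$ at infinity, so their averages are continuous on $\mathcal K$. Thus $\mathcal K$ is compact and $G$ is upper semicontinuous on it.

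Fix $\nu\in\mathcal K$ and shrink a closed neighborhood of $\nu$ in $\mathcal K$. Lebesgue measure is $e^{N(q+\log2\pi)/2}$ times standard Gaussian measure. By Sanov's bound, the exponential growth rate of the corresponding volume is therefore at most $\mathcal H(\nu)$ in the limit. By (S4) and Lemma 7(a), that of the supremum of $\varphi\Delta$ is at most $G(\nu)+\Phi(\nu)$ in the limit. Hence, for every $\omega>S(\nu)$, some neighborhood of $\nu$ has rate less than $\omega$. Taking a finite cover proves:

> **(∗)** If a closed set $F\subset\mathcal K$ has rate $\omega>-\infty$, then some $\nu\in F$ has $S(\nu)\ge\omega$.

If $\Omega^+>\Omega_0$, choose $K$ and then $\delta$ so that regions ① and ② have rate less than $\Omega^+$. Then $\mathcal K$ has rate $\Omega^+$, and (∗) finishes the proof. ∎

### C. Properties of the dominant critical points

Suppose $\Omega>\Omega_0$, and keep the same $\mathcal K$. By (∗), the measures in $\mathcal K$ at distance at least $\epsilon$ from all maximizers in $\mathcal K$ have rate less than $\Omega$. Lemma 3 then gives the claim about spins. The claim about energy follows because $E/N=\langle V-xV'/2\rangle_{\nu_{\mathbf x}}$ at a critical point.

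For bounded Lipschitz $g$, Pastur's theorem and compactness give
$$
N^{-1}\mathbb E\operatorname{Tr}g(H_{\mathbf x})-\int g\,d\rho_{\nu_{\mathbf x}}\to0
$$
uniformly over $\nu_{\mathbf x}\in\mathcal K$. By (S1), a deviation of $N^{-1}\operatorname{Tr}g(H_{\mathbf x})$ from its mean by $\epsilon$ has probability exponentially small in $N^2$. On region ③, the volume, $\varphi$ and $\mathbb Ee^{2\operatorname{Tr}f_1(H_{\mathbf x})}$ are all at most $e^{O(N)}$. By Cauchy–Schwarz, such deviations make a superexponentially small contribution to the Kac–Rice integral.

The measures $\rho_\nu$, $\nu\in\mathcal K$, form a compact family with densities at most $1/\pi$. Finitely many test functions $g$ therefore control both the Lévy distance and the index. Finally, the imaginary part of (4) gives $\rho_{P_\theta}((-\infty,0))=\langle\bar{\mathcal I}\rangle_{P_\theta}$. This completes the proof of the Theorem. ∎

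## S-V. THE QUARTIC POTENTIAL

### A. No solution has a real resolvent

*Proof of Corollary 4.* Suppose a solution has real $t$. By (3) and (5), $1/|3x^2-a-t|$ is locally integrable, which forces $a+t<0$. Then $\bar{\mathcal I}=0$, and $h=x^3-(a+t)x$ has a smooth inverse $x(h)$ with derivative $x'=1/(V''-t)$.

Put $\sigma=A/q$ and $\tau=C-A^2/q$. Under $P_\theta$, the variable $h$ has density proportional to $e^{-Y}$, where
$$
Y=\frac{h^2}{2q}-\sigma xh-\frac\tau2x^2 .
$$
The self-consistent equations read
$$
\langle x^2\rangle=q,\quad\langle x'\rangle=t,\quad\langle xh\rangle=q(2A+t),\quad\langle h^2\rangle/q=1+q\tau+2\sigma\langle xh\rangle .
$$
Integration by parts gives $\langle xY'\rangle=\langle x'\rangle$ and $\langle hY'\rangle=1$. With $w=x-hx'=2x^3x'$, these identities become
$$
\sigma\langle xw\rangle=\tau\langle x^2x'\rangle,\qquad\tau\langle xw\rangle=-\sigma\langle hw\rangle .
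$$
All three averages are positive, so $\sigma=\tau=0$ and $h\sim\mathcal N(0,q)$. The function $x(h)$ is odd and not affine, so the Gaussian Poincaré inequality is strict:
$$
q=\langle x^2\rangle<q\langle(x')^2\rangle .
$$
This contradicts (3). Hence $t_I>0$, and by Lemma 1, $\rho_{P_\theta}$ gives positive mass $r$ to $(-\infty,0)$.

If $a\le-2$, then $V''\ge2$, so every $\rho_\nu$ is supported in $[0,\infty)$. There are no solutions, and $\Omega=\Omega_0=0$.

If $a>-2$, then $r_0>0$. Given $\mu$, choose $\mu'<\min(\mu,0)$. A global minimum always exists, so $\Omega(\mu')\ge0>\mu'r_0$. The Theorem supplies a maximizer at $\mu'$, with index fraction $r>0$. Using it in Proposition 2(a) at $\mu$ gives
$$
\Omega(\mu)\ge\Omega(\mu')+(\mu-\mu')r>0 .
$$
∎

### B. The limit $\mu\to-\infty$

*Proof of Corollary 5.* Let $P$ be the density associated with a solution of the modified equations. It is supported on $V''>t$, and the exponent in (11) has mean zero by (3). The computation leading to (10) gives $S(P)=\mathcal F$ for every $\mu$. Hence $\Omega(-\infty)\ge\mathcal F$.

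For the converse, choose $K$ and $\delta$ so that regions ① and ② have negative rate at $\mu=-1$. Lowering $\mu$ can only lower these rates, while $\Omega(\mu)\ge0$. So one fixed $\mathcal K$ contains a maximizer $P_\theta$ for each $\mu\le-1$. Their order parameters are bounded, with $q\ge\delta$.

Put $\zeta=|\mu|t_I/\pi$. Then
$$
\mu\bar{\mathcal I}(x)=\zeta t_R-\zeta\int_{V''(x)-t_R}^\infty\frac{ds}{s^2+t_I^2}. \tag{S7}
$$
Since $q$ is bounded, we can fix $L$ with $P_\theta([-L,L])\ge1/2$ for all these maximizers. The function $V''$ increases with $|x|$, so (S7) gives
$$
\tfrac12\le P_\theta([-L,L])\le c_Le^{-\zeta/c_L}P_\theta([L+1,L+2]),
$$
with $c_L$ independent of $\mu$. Thus $\zeta$ is bounded, and $t_I\to0$ as $\mu\to-\infty$.

Pass to a subsequence along which $(q,A,C,t,\zeta)$ converges. Where $V''>t$, (S7) tends to the exponent in (11). Where $V''<t$, we have $\bar{\mathcal I}\to1$, so $\mu\bar{\mathcal I}\to-\infty$. Since $\mu\bar{\mathcal I}\le\zeta t_R$, dominated convergence carries (6) and (7) to the limit. The continuity in Lemma 1 does the same for (3). The limit therefore solves the modified equations and has $\mathcal F=\Omega(-\infty)$. ∎
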